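# A Cube Root Suffices: The Adaptive Complexity of Greedy Feature Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Forward stepwise regression and orthogonal matching pursuit (OMP) select $k$ features in $k$ sequential rounds. Their classical guarantees require only restricted convexity and smoothness along single coordinates, so they cover strongly correlated features. This paper shows that these guarantees can be attained in about $k^{1/3}$ rounds of parallel queries, and that the exponent $1/3$ is optimal. The proposed method adds, in each round, the best feature and a random batch drawn from multiplicatively updated weights. With exactly $s$ out of $p$ features and condition number $\kappa$, it comes within any fixed factor $1-\varepsilon$ of the greedy ratio $1-e^{-1/\kappa}$ in $O(s^{1/3}\log^{2/3}p)$ rounds. With $O(\kappa s\log(1/\varepsilon))$ features, it achieves $1-\varepsilon$ times the best $s$-feature value in $O((\kappa s\log^2(1/\varepsilon)\log^2p)^{1/3})$ rounds. Without strong convexity, it retains the greedy $1/k$ error rate. Lower bounds for all randomized algorithms making polynomially many queries match these results up to a factor $\log^{2/3}p$, the second one whenever $\kappa\log^2(1/\varepsilon)\le s^2$.**

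## I. Introduction

### A. Motivation

Feature selection seeks a small set of variables on which a model fits well. Let $f:\mathbb R^p\to\mathbb R$, $p\ge2$, be a differentiable loss. For each $S\subseteq[p]\triangleq\{1,\dots,p\}$, assume that $f$ attains its minimum over the vectors supported in $S$, and fix a minimizer $\mathbf x_S$. Define

$$F(S)\triangleq f(\mathbf 0)-f(\mathbf x_S),\qquad \mathrm{OPT}_s\triangleq\max_{|S|\le s}F(S).\tag{1.1}$$

Forward stepwise regression and OMP add one feature at a time and refit. Suppose that $f$ is $L$-smooth along each coordinate and $\mu$-strongly convex on sparse vectors, and put $\kappa=L/\mu$. After $k$ steps, both methods hold a set $S$ with

$$F(S)\ge\big(1-e^{-k/(\kappa s)}\big)\mathrm{OPT}_s,\tag{1.2}$$

see [1-4]. If $f$ is merely convex, then for every $\mathbf z$ [2, 5]

$$f(\mathbf x_S)\le f(\mathbf z)+2L\|\mathbf z\|_1^2/k.\tag{1.3}$$

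Each greedy step must wait for the preceding refit. Adaptive complexity [6] measures this cost. An algorithm works in rounds, and in each round it queries $F$ on polynomially many sets chosen from the earlier answers. For monotone submodular functions, $O(\log p)$ rounds nearly attain the greedy guarantee [7, 8]. The function (1.1), however, is not submodular. A feature that is useless now may become valuable after others are added.

Existing methods with few rounds rely on further structure. Generalized OMP [9] and the orthogonal super greedy algorithm [10] add several top-scoring features at once, under restricted isometry or incoherence. One-round selection [4], the logarithmic-round algorithm of Qian and Singer [11], and hard thresholding [12, 13] have guarantees governed by smoothness along directions with about $s$ nonzero entries. That constant can be of order $sL$, in which case the guarantees degrade polynomially in $s$ even when $\kappa=2$.

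Other methods need a different kind of access. Accelerated gradient descent in the $\ell_1$ geometry [14], followed by random sparsification, gives a bound like (1.3) from about $\sqrt k$ gradients taken at dense points. Ball acceleration [15] minimizes a maximum of Lipschitz convex functions to accuracy $\epsilon$ in about $\epsilon^{-2/3}$ passes. Applied to the dual of least squares, this corresponds to $k^{1/3}$ passes, but it works with the Euclidean feature vectors themselves. It gives neither an algorithm in terms of $F$ nor the guarantee (1.2).

To our knowledge, the basic question has therefore remained open: *under the assumptions that greedy selection itself needs, how many rounds do its guarantees require?*

### B. Paper Contributions

We answer this question up to a logarithmic factor.

1. We propose reweighted batch pursuit (RBP), which selects at most $k$ features in $\tilde O(k^{1/3})$ rounds. It attains (1.2) and (1.3) with an arbitrarily small loss in the constants. It uses only values of $F$ and needs no knowledge of $L$, $\mu$ or $s$.
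2. We bound the approximation ratio of every $R$-round algorithm with polynomially many queries. For $\kappa\ge2$ and $R$ up to order $s$, the ratio is $O((R+1)^3/(\kappa s))$, even if far more than $s$ features may be returned. In particular, polylogarithmically many rounds cannot give a constant ratio.
3. Together, these results determine the adaptive complexity of three tasks: selection with exactly $s$ features, near-optimal selection with a relaxed budget, and sparse approximation without strong convexity.

Several ingredients have precedents. Sampling from multiplicatively updated weights goes back to Clarkson's algorithm for linear programming [16]. Adding a random sequence of elements is related to adaptive sequencing [17]. The lower bound on our weights is the fixed-share device of [18]. Paying for large scores with a second potential resembles width reduction [19]. Our hard instance is a block version of Nesterov's chain [20], hidden in random layers as in [6].

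Section II describes the algorithm, and Section III states the results. Section IV specializes them to two standard losses. Section V contains the main proofs, and Section VI concludes. Three calculations are deferred to the appendix.

## II. Proposed Reweighted Batch Pursuit

### A. Why Sample the Batch?

Given a set $S$, we score feature $j$ by one of

$$u_S(j)=\sqrt{F(S\cup\{j\})-F(S)}\qquad\text{or}\qquad u_S(j)=\frac{|\partial_jf(\mathbf x_S)|}{\sqrt{2L}}.\tag{2.1}$$

The first is the forward stepwise score, and all $p$ of its values follow from $p+1$ parallel queries. The second is the OMP score, which requires one refit and one gradient. Our results hold for either choice. The algorithm is unaffected by rescaling the scores, so $L$ need not be known.

Adding the $b$ highest-scoring features can be wasteful. If every feature has $b$ copies, such a batch gains no more than one greedy step. We would rather sample from a distribution whose average score is still high *after* the sample has been added.

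Convexity provides such a distribution. As long as $f(\mathbf x_S)$ exceeds $f(\mathbf z)$, the average score under the weights $|z_j|/\|\mathbf z\|_1$ is at least proportional to the gap. These weights are unknown, but they do not change with $S$, so they can be learned online.

The following heuristic explains the exponent. Normalize $L\|\mathbf z\|_1^2=1$, and suppose that the gap stays near $\Delta$ for $T$ rounds. The unknown distribution then collects a total score of order $T\Delta$. A multiplicative learner loses, besides a constant factor, about $\log p$ times the largest score. If each round also adds the best feature, it gains the square of that score, so the largest score is typically at most $\sqrt{\Delta/T}$. Learning thus becomes negligible once $T^3\gg(\log^2p)/\Delta$. Sequential greedy needs about $1/\Delta$ steps for the same progress.

### B. Let the Progress of a Round Set Its Step Size

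Let $w_t$ be the sampling distribution in round $t$, and let $b\ge1$ be the mean batch size, counting the best feature. The number $N_t$ of sampled features is geometric:

$$\Pr\{N_t=i\}=\frac1b\Big(1-\frac1b\Big)^i,\qquad i=0,1,\dots\tag{2.2}$$

Let $u_t$ be the scores after the sample has been added, and set

$$\nu_t^2\triangleq\max_ju_t(j)^2+(b-1)\sum_jw_t(j)u_t(j)^2,\qquad v_t(j)\triangleq\frac{u_t(j)}{\nu_t},\tag{2.3}$$

with $v_t=0$ if $\nu_t=0$. The geometric law lets us charge $\nu_t^2$, in expectation, to the progress made in round $t$. For a parameter $\eta\in(0,1]$, the weights are updated by

$$w_{t+1}(j)=\frac{w_t(j)\big(1+\eta v_t(j)\big)+\eta^2/p^2}{Z_t},\tag{2.4}$$

where $Z_t$ makes them sum to one.

Given an integer budget $1\le k\le p$ and a parameter $V\ge1$, define

$$\ell\triangleq\ln\frac{3p^2}{\eta^2},\qquad T\triangleq\Big\lceil\big(kV^2\ell^2/\eta^4\big)^{1/3}\Big\rceil,\qquad b\triangleq\frac{k}{(1+\eta)^2T},\qquad k_\eta\triangleq\frac{k}{(1+\eta)^9}.\tag{2.5}$$

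Table I gives the complete procedure.

Table I. The RBP algorithm.

| Reweighted batch pursuit |
|---|
| **Input:** $k$, $\eta$, $V$, and a failure probability $\delta\in(0,1)$. |
| If $b<1$, return the result of $k$ ordinary greedy steps. Otherwise perform $\lceil(3/\eta)\ln(1/\delta)\rceil$ independent runs of steps 1–6 in parallel. |
| 1. Draw $N_1,\dots,N_T$ independently from (2.2). Discard the run if $\sum_t(N_t+1)>k$. |
| 2. Set $A_0=\emptyset$ and $w_1(j)=1/p$. Repeat steps 3–6 for $t=1,\dots,T$. |
| 3. Draw $N_t$ features independently from $w_t$, and add them to $A_{t-1}$ to obtain $S_t$. |
| 4. Compute $u_t=u_{S_t}$ in one round of queries. |
| 5. Add a maximizer of $u_t$ to $S_t$ to obtain $A_t$. |
| 6. Compute $w_{t+1}$ from (2.3) and (2.4). |
| **Output:** The set $\widehat S=A_T$ of largest value among the retained runs, or $\emptyset$ if there are none. |

RBP always returns at most $k$ features. It uses at most $4T$ rounds, since $b<1$ implies $k<4T$.

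## III. Theoretical Results

A vector is $K$-sparse if it has at most $K$ nonzero entries. We fix an order $K$ and use the following assumptions.

***Assumption 1:*** There is $L>0$ such that, for every $K$-sparse $\mathbf x$, every $j$ and every real $a$,

$$f(\mathbf x+a\mathbf e_j)\le f(\mathbf x)+a\,\partial_jf(\mathbf x)+La^2/2.\tag{3.1}$$

***Assumption 2:*** There is $\mu\ge0$ such that, for all $K$-sparse $\mathbf x$ and $\mathbf z$,

$$f(\mathbf z)\ge f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf z-\mathbf x\rangle+\frac\mu2\|\mathbf z-\mathbf x\|_2^2.\tag{3.2}$$

When $\mu>0$, we write $\kappa=L/\mu$. Our first result is the parallel counterpart of (1.2).

***Theorem 3.1 (Restricted Strong Convexity):*** Let Assumptions 1 and 2 hold with $\mu>0$ and $K\ge\max\{k,s\}$. Let $0<\varepsilon\le1/2$, and run RBP with $V^2=\ln(1+1/\varepsilon)$. With probability at least $1-\delta$,

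$$F(\widehat S)\ge(1-\varepsilon)\big(1-e^{-k_\eta/(\kappa s)}\big)\mathrm{OPT}_s.\tag{3.3}$$

The number of rounds is $O\big((k\,\eta^{-4}\ln(1/\varepsilon)\ln^2(p/\eta))^{1/3}\big)$.

*[Proof]:* See Section V-A. □

Since $k_\eta\to k$ as $\eta\to0$, almost nothing is lost relative to (1.2). The same is true for (1.3).

***Theorem 3.2 (No Strong Convexity):*** Let Assumption 1 hold with $K\ge k$. Suppose either that $f$ is convex and $\mathbf z\in\mathbb R^p$ is arbitrary, or that Assumption 2 holds and $\mathbf z$ is $K$-sparse. Run RBP with $V=1$. With probability at least $1-\delta$,

$$f(\mathbf x_{\widehat S})\le f(\mathbf z)+2L\|\mathbf z\|_1^2/k_\eta.\tag{3.4}$$

The number of rounds is $O\big((k\,\eta^{-4}\ln^2(p/\eta))^{1/3}\big)$.

*[Proof]:* See Section V-B. □

The lower bound allows queries of any size. It also allows a richer oracle, which answers a query $S$ with $F(S)$, $\mathbf x_S$ and $\nabla f(\mathbf x_S)$.

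***Theorem 3.3 (Lower Bound):*** Let $\kappa>1$, and let $R\ge0$, $C\ge1$, $s$, $K$ and $p$ be integers with

$$D\triangleq4(C+1)(R+1)\le s,\qquad p\ge s^4,\qquad s\le K\le\sqrt p-1.$$

Consider a randomized algorithm that makes at most $p^C$ queries in $R$ rounds and returns a set $\widehat S$ of size at most $K$. There is an $f$ satisfying Assumptions 1 and 2, with $L/\mu=\kappa$ and $\mathrm{OPT}_s>0$, such that with probability at least $1-2/p$,

$$F(\widehat S)\le\tanh^2\!\left(\sqrt{\frac{4D^3}{(\kappa-1)s}}\right)\mathrm{OPT}_s.\tag{3.5}$$

If all queries have size at most $\sqrt p$, then $f$ can be taken to be a noiseless least-squares loss.

*[Proof]:* See Section V-C. □

To handle larger queries, we alter the least-squares loss at dense vectors, where the assumptions impose nothing. The theorem concerns the query model and does not restrict algorithms that read a data matrix directly.

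The three theorems yield the following characterization.

***Corollary 3.4 (Adaptive Complexity):*** Let $\kappa\ge2$, $0<\varepsilon\le1/2$, $p\ge s^4$ and $s\le K\le\sqrt p-1$, with $K$ at least the feature budget stated below. Consider algorithms that make polynomially many queries and succeed with probability at least $1/2$ on every loss satisfying Assumptions 1 and 2. For each task, let $R^*$ be one plus the least possible number of rounds.

(a) For fixed $\varepsilon$, attaining $(1-\varepsilon)(1-e^{-1/\kappa})\mathrm{OPT}_s$ with $s$ features has

$$\Omega(s^{1/3})\le R^*\le O(s^{1/3}\ln^{2/3}p).$$

(b) Put $W=(\kappa s\ln^2(1/\varepsilon))^{1/3}$. Attaining $(1-\varepsilon)\mathrm{OPT}_s$ with $\lceil512\kappa s\ln(2/\varepsilon)\rceil$ features has

$$\Omega(\min\{s,W\})\le R^*\le O(W\ln^{2/3}p).$$

(c) When $\mu=0$ is allowed, attaining loss at most $f(\mathbf z)+L\|\mathbf z\|_1^2/k$ with $1024k$ features, for an unknown $K$-sparse $\mathbf z$, has

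$$\Omega(k^{1/3})\le R^*\le O(k^{1/3}\ln^{2/3}p).$$

The lower bounds remain valid if $K$ features may be returned.

*[Proof]:* See Section V-D. □

## IV. Illustrative Examples

### A. Least Squares with Correlated Features

Let $f(\mathbf x)=\frac12\|\mathbf y-\mathbf X\mathbf x\|_2^2$, where $\mathbf X$ has unit-norm columns. Then $L=1$, and $\mu$ can be taken to be the smallest eigenvalue of any Gram matrix of at most $2K$ columns.

Suppose that all pairwise correlations equal $1/2$. Then $\kappa=2$, while each $s$-feature Gram matrix has condition number $s+1$. Guarantees expressed through the latter quantity vanish as $s$ grows. In contrast, Theorem 3.1 gives a ratio arbitrarily close to $1-e^{-1/2}$, with $s$ features and $O(s^{1/3}\ln^{2/3}p)$ rounds.

### B. Logistic Regression with a Margin

The average logistic loss with feature values in $[-1,1]$ is convex and has $L=1/4$. Suppose that a vector of unit $\ell_1$ norm separates the sample with margin $\gamma$. Scaling it by $\ln(2/\varepsilon)/\gamma$ gives loss at most $\varepsilon/2$. For fixed $\varepsilon$, Theorem 3.2 therefore reaches loss $\varepsilon$ with $O(\gamma^{-2})$ features in $O(\gamma^{-2/3}\ln^{2/3}p)$ rounds of refitting and scoring. No condition on the correlations is needed.

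## V. Proofs

### A. Proof of Theorem 3.1

Let $|S|\le K$. Minimizing (3.1) over $a$ at $\mathbf x=\mathbf x_S$ shows that both scores in (2.1) satisfy

$$\frac{|\partial_jf(\mathbf x_S)|}{\sqrt{2L}}\le u_S(j)\le\sqrt{F(S\cup\{j\})-F(S)}.\tag{5.1}$$

The gradient at $\mathbf x_S$ vanishes on $S$, and $\mathbf x_S$ vanishes off $S$. Hence (3.2) and (5.1) give, for every $K$-sparse $\mathbf z$,

$$f(\mathbf 0)-f(\mathbf z)-F(S)+\frac\mu2\sum_{j\notin S}z_j^2\le\sqrt{2L}\sum_{j\notin S}|z_j|\,u_S(j).\tag{5.2}$$

We first isolate the consequence of (5.2) that RBP uses.

***Definition 5.1:*** A *certificate* for a target $\Gamma>0$ is a continuous, nonincreasing function $\varphi:[0,\Gamma]\to(0,\infty)$ with the following property. For every finite chain $S_1\subseteq\dots\subseteq S_n$ with $|S_n|\le k$ and $F(S_n)<\Gamma$, there are numbers $c_t(j)\ge0$ such that:

(a) $\varphi(F(S_t))\le\sum_jc_t(j)u_{S_t}(j)$ and $\sum_jc_t(j)\le1$ for each $t$;

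(b) for each $j$, the sequence $c_t(j)$ is nondecreasing up to some index and is zero afterwards;

(c) $\sum_j\max_tc_t(j)\le V$. □

The next two lemmas concern the case $b\ge1$. Since $T^3\eta^4\ge kV^2\ell^2\ge bTV^2\ell^2$, we have

$$\eta^2T\ge V\ell\sqrt b.\tag{5.3}$$

For the analysis, we let every run continue through all $T$ rounds, even if it is discarded.

***Lemma 5.2:*** In every realization of a run, for every $j$, every $\tau\le T$ and all $0\le c_1\le\dots\le c_\tau$,

$$\sum_{t=1}^\tau c_tv_t(j)\le\frac{(1+\eta)^2}{\sqrt b}\sum_{t=1}^\tau c_t+\frac{1+\eta}{\eta}\,\ell\,c_\tau.\tag{5.4}$$

*[Proof]:* See Appendix A. □

***Lemma 5.3:*** A run is discarded with probability at most $\eta/6$.

*[Proof]:* See Appendix B. □

***Proposition 5.4:*** If $\Gamma$ has a certificate with $\int_0^\Gamma\varphi(\xi)^{-2}d\xi\le k_\eta$, then $F(\widehat S)\ge\Gamma$ with probability at least $1-\delta$.

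*[Proof]:* Define the potential

$$\Psi(S)\triangleq\int_0^{\min\{F(S),\Gamma\}}\varphi(\xi)^{-2}\,d\xi.$$

It is nondecreasing under inclusion and lies in $[0,k_\eta]$. Call $S$ *unfinished* if $|S|\le k$ and $F(S)+\max_ju_S(j)^2<\Gamma$. By (5.1) and the monotonicity of $\varphi$, an unfinished set satisfies

$$\Psi(S\cup\{j\})-\Psi(S)\ge\frac{u_S(j)^2}{\varphi(F(S))^2}\qquad\text{for all }j.\tag{5.5}$$

Suppose first that $b<1$. If $k$ greedy steps do not reach $\Gamma$, then each step starts from an unfinished set. Property (a) gives $\max_ju_S(j)\ge\varphi(F(S))$, so each step increases $\Psi$ by at least one. This contradicts $k_\eta<k$.

Now let $b\ge1$, consider one run, and put

$$Y\triangleq\sum_{t\le T:\ S_t\text{ unfinished}}\frac{\nu_t^2}{\varphi(F(S_t))^2}.$$

*(i) An Upper Bound for $\mathbb EY$:* Condition on the first $t-1$ rounds, which determine $A_{t-1}$ and $w_t$. Let $J_1,J_2,\dots$ be independent draws from $w_t$, independent of $N_t$. Put $P_i=A_{t-1}\cup\{J_1,\dots,J_i\}$, so that $S_t=P_{N_t}$. Define

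$$H(S)\triangleq\frac{\sum_jw_t(j)u_S(j)^2}{\varphi(F(S))^2}$$

for unfinished $S$, and $H(S)=0$ otherwise. By (5.5), $\mathbb E[\Psi(P_{i+1})-\Psi(P_i)]\ge\mathbb EH(P_i)$. The law (2.2) satisfies $\Pr\{N_t>i\}=(b-1)\Pr\{N_t=i\}$. Therefore

$$\begin{aligned}\mathbb E[\Psi(S_t)-\Psi(A_{t-1})]&=\sum_{i\ge0}\Pr\{N_t>i\}\,\mathbb E[\Psi(P_{i+1})-\Psi(P_i)]\\&\ge(b-1)\sum_{i\ge0}\Pr\{N_t=i\}\,\mathbb EH(P_i)=(b-1)\,\mathbb EH(S_t).\end{aligned}\tag{5.6}$$

If $S_t$ is unfinished, step 5 increases $\Psi$ by at least a further $\max_ju_t(j)^2/\varphi(F(S_t))^2$. These two contributions account for the two terms of $\nu_t^2$ in (2.3). Summing over $t$ gives

$$\mathbb EY\le\mathbb E\Psi(A_T)\le k_\eta.\tag{5.7}$$

*(ii) A Lower Bound for $Y$ on Failure:* Suppose that the run is retained and $F(A_T)<\Gamma$. Every $S_t$ is then unfinished, because $F(S_t)+\max_ju_t(j)^2\le F(A_t)<\Gamma$. Apply Definition 5.1 to $S_1\subseteq\dots\subseteq S_T$, and write $\varphi_t=\varphi(F(S_t))$. Property (a) implies $\nu_t>0$.

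Lemma 5.2 holds in every realization, so it applies to the random coefficients $c_t(j)$. Properties (a)–(c) and (5.3) give

$$\sum_{t=1}^T\frac{\varphi_t}{\nu_t}\le\sum_j\sum_{t=1}^Tc_t(j)v_t(j)\le\frac{(1+\eta)^2T}{\sqrt b}+\frac{1+\eta}{\eta}V\ell\le\frac{(1+\eta)^3T}{\sqrt b}.\tag{5.8}$$

By Hölder's inequality,

$$T=\sum_{t=1}^T\Big(\frac{\varphi_t}{\nu_t}\Big)^{2/3}\Big(\frac{\nu_t^2}{\varphi_t^2}\Big)^{1/3}\le\Big(\sum_{t=1}^T\frac{\varphi_t}{\nu_t}\Big)^{2/3}Y^{1/3}.\tag{5.9}$$

Combining (5.8), (5.9) and (2.5), we obtain $Y\ge bT/(1+\eta)^6=(1+\eta)k_\eta$.

*(iii) The Success Probability:* By (5.7) and Markov's inequality, the event in (ii) has probability at most $1/(1+\eta)\le1-\eta/2$. With Lemma 5.3, a run is retained and reaches $\Gamma$ with probability at least $\eta/3$. All $\lceil(3/\eta)\ln(1/\delta)\rceil$ runs therefore fail with probability at most $\delta$. □

It remains to construct a certificate. We may assume $\mathrm{OPT}_s>0$. Let $\mathbf z=\mathbf x_{S^*}$ for an optimal set $S^*$ of size at most $s$. Since $\langle\nabla f(\mathbf z),\mathbf z\rangle=0$, Assumption 2 with base point $\mathbf z$ and comparison point $\mathbf 0$ gives

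$$\frac\mu2\|\mathbf z\|_2^2\le\mathrm{OPT}_s.\tag{5.10}$$

Set $G=(1-\varepsilon)\mathrm{OPT}_s$ and $\rho=2\varepsilon\,\mathrm{OPT}_s/\mu$, and define

$$\Gamma=G\big(1-e^{-k_\eta/(\kappa s)}\big),\qquad\varphi(\xi)=\sqrt{\frac{G-\xi}{\kappa s}}.$$

Then $\int_0^\Gamma\varphi^{-2}=k_\eta$. For a chain as in Definition 5.1, put

$$\rho_t=\rho+\sum_{j\notin S_t}z_j^2,\qquad c_t(j)=\frac{|z_j|\,\mathbf 1(j\notin S_t)}{\sqrt{s\rho_t}}.\tag{5.11}$$

At $S=S_t$, the left side of (5.2) equals

$$G-F(S_t)+\mu\rho_t/2\ \ge\ \sqrt{2\mu\rho_t\,(G-F(S_t))}.$$

Dividing (5.2) by $\sqrt{2Ls\rho_t}$ proves the first part of (a). The second part follows from the Cauchy–Schwarz inequality. Property (b) holds because $\rho_t$ is nonincreasing and the sets are nested.

To prove (c), list the support of $\mathbf z$ as $j_1,\dots,j_q$, $q\le s$, in order of entry into the chain, with features that never enter placed last. Whenever $j_i\notin S_t$, all later features in the list are also outside $S_t$. Thus

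$$\Big(\sum_j\max_tc_t(j)\Big)^2\le\sum_{i=1}^q\frac{z_{j_i}^2}{\rho+\sum_{i'\ge i}z_{j_{i'}}^2}\le\int_0^{\|\mathbf z\|_2^2}\frac{d\xi}{\rho+\xi}\le\ln(1+1/\varepsilon).$$

The first step uses Cauchy–Schwarz, and the last uses (5.10). Proposition 5.4 now yields (3.3), and the round bound follows from (2.5). □

### B. Proof of Theorem 3.2

Under either hypothesis, (5.2) holds with $\mu=0$. Put $G=f(\mathbf 0)-f(\mathbf z)$ and $\Gamma=G-2L\|\mathbf z\|_1^2/k_\eta$. If $\Gamma\le0$, the claim follows from $F\ge0$. Otherwise $\mathbf z\ne\mathbf 0$, and we take

$$\varphi(\xi)=\frac{G-\xi}{\sqrt{2L}\,\|\mathbf z\|_1},\qquad c_t(j)=\frac{|z_j|}{\|\mathbf z\|_1}.$$

By (5.2), this is a certificate with $V=1$. Moreover, $\int_0^\Gamma\varphi^{-2}\le2L\|\mathbf z\|_1^2/(G-\Gamma)=k_\eta$. Proposition 5.4, whose proof uses only (5.1) and the certificate, gives (3.4). □

### C. Proof of Theorem 3.3

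*(i) The Instance:* Put $m=\lfloor s/D\rfloor\ge s/(2D)$, $\lambda=(\kappa-1)/2$ and $\alpha=1/(m\lambda)$. Choose disjoint blocks $B_1,\dots,B_D\subset[p]$, each of size $m$, uniformly at random. Write $\sigma_i=\sum_{j\in B_i}x_j$, and define

$$f_0(\mathbf x)=\frac12\|\mathbf x\|_2^2+\frac\lambda2\sum_{i=1}^{D-1}(\sigma_i-\sigma_{i+1})^2-\lambda\sigma_1+c_0.\tag{5.12}$$

The constant $c_0$ is chosen so that $\min f_0=0$. By symmetry, it does not depend on the blocks. The Hessian dominates the identity, and its diagonal entries are at most $1+2\lambda=\kappa$. Thus $f_0$ satisfies both assumptions with $\mu=1$ and $L=\kappa$. As a strictly convex quadratic with minimum zero, it is a noiseless least-squares loss.

Let

$$Q(\boldsymbol\sigma)=\alpha\sum_{i=1}^D\sigma_i^2+\sum_{i=1}^{D-1}(\sigma_i-\sigma_{i+1})^2-2\sigma_1.$$

By Cauchy–Schwarz, $f_0(\mathbf x)-c_0\ge\lambda Q(\boldsymbol\sigma)/2$. Equality holds when $\mathbf x$ is constant on each block and zero elsewhere. Such vectors are $s$-sparse, so $\mathrm{OPT}_s=-(\lambda/2)\min Q>0$.

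***Lemma 5.5:*** We have $-\min\{Q(\boldsymbol\sigma):\sigma_D=0\}\le\tanh^2(D\sqrt\alpha)\,(-\min Q)$.

*[Proof]:* See Appendix C. □

*(ii) Sets That Miss a Block:* Suppose that $B_i$ is the first block disjoint from $S$. On vectors supported in $S$, we have $\sigma_i=0$. There, $f_0$ splits into a function of the coordinates in $B_1\cup\dots\cup B_{i-1}$ and a positive definite quadratic form in the other coordinates. Hence $\mathbf x_S$ vanishes outside the first $i-1$ blocks.

This has two consequences. First, $\nabla f_0(\mathbf x_S)$ vanishes outside the first $i$ blocks, and the entire oracle answer is determined by $S$ and $B_1,\dots,B_i$. Second, $\sigma_D=0$ at $\mathbf x_S$, so Lemma 5.5 gives

$$F(S)\le\tanh^2(D\sqrt\alpha)\,\mathrm{OPT}_s,\qquad D^2\alpha\le\frac{4D^3}{(\kappa-1)s}.\tag{5.13}$$

*(iii) Large Queries:* Let $n_0=\lfloor\sqrt p\rfloor$, and call a set *small* if its size is at most $n_0$. If all queries are small, take $f=f_0$. Otherwise take

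$$f(\mathbf x)=f_0(\mathbf x)\big(1-E(\mathbf x)\big)^2,\qquad E(\mathbf x)=\sum_{|I|=n_0+1}\ \prod_{j\in I}x_j^2.$$

Both $E$ and its gradient vanish at $n_0$-sparse vectors. At those vectors, $f$ and $f_0$ therefore have the same values and gradients. Since $K+1\le n_0$, both assumptions and the value $\mathrm{OPT}_s$ are preserved.

If $|S|>n_0$, choose $\mathbf x_S$ to be the positive multiple of the indicator of $S$ at which $E=1$. This is a global minimizer of $f$. The gradient there is zero and $F(S)=c_0$, so the answer does not depend on the blocks.

*(iv) Few Blocks Are Found per Round:* Put $h=4(C+1)$, so that $D=h(R+1)$. Fix the algorithm's random bits, and regard its output as a query in round $R+1$.

Run the algorithm against the following modified oracle. In round $r$, it returns zeros for any small set that meets all of $B_1,\dots,B_{rh}$, and it answers all other queries correctly. We enforce the query limit in this execution too. By (ii) and (iii), the answers through round $r$ depend only on $B_1,\dots,B_{rh}$. The queries in round $r$ thus depend only on the first $(r-1)h$ blocks.

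Given the preceding blocks, the next block meets a fixed small set with probability at most

$$\frac{m\sqrt p}{p-s}\le\frac{2m}{\sqrt p}\le p^{-1/4},$$

because $m\le s/8\le p^{1/4}/8$. A small query in round $r$ therefore meets all of $B_{(r-1)h+1},\dots,B_{rh}$ with conditional probability at most $p^{-h/4}=p^{-C-1}$. There are at most $p^C+1$ queries, including the output. So with probability at least $1-2/p$, this happens for none of them.

On that event every answer is correct, and the modified execution coincides with the true one. The output also misses a block, so (5.13) gives (3.5). Averaging over the random bits and the blocks, we find a fixed choice of blocks for which the stated probability bound holds. □

### D. Proof of Corollary 3.4

Take $\delta=1/2$ in all upper bounds.

- For (a), apply Theorem 3.1 with $k=s$ and both accuracy parameters equal to $\varepsilon/10$. Concavity of $1-e^{-\xi}$ and the inequality $(1-\varepsilon/10)(1+\varepsilon/10)^{-9}\ge1-\varepsilon$ give the required ratio.
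- For (b), apply Theorem 3.1 with $\eta=1$, accuracy $\varepsilon/2$ and the stated budget.
- For (c), apply Theorem 3.2 with $\eta=1$ and budget $1024k$.

For the lower bounds, suppose that an $R$-round algorithm attains the ratio $1-e^{-\xi}$, and let $D=4(C+1)(R+1)$. If $D\le s$, Theorem 3.3 and $\kappa\ge2$ imply $\tanh^2a\ge1-e^{-\xi}$ for $a^2=8D^3/(\kappa s)$. Equivalently, $\cosh^2a\ge e^\xi$. Since $\cosh a\le\min\{e^{a^2/2},e^a\}$, we get $a^2\ge\max\{\xi,\xi^2/4\}$. In all cases, therefore,

$$D\ge\min\Big\{s,\ \big(\kappa s\max\{\xi,\xi^2\}/32\big)^{1/3}\Big\}.\tag{5.14}$$

The ratio in (a) is at least $1/(4\kappa)$, so we may take $\xi=1/(4\kappa)$. For (b), take $\xi=\ln(1/\varepsilon)$.

For (c), suppose that $25D^3<k$. Then $D\le K$ and $p\ge k^2\ge D^4$. Apply Theorem 3.3 with $s=D$ and $\kappa=1+4D^2$, and let $\mathbf z$ be the best $s$-sparse vector. By (5.10),

$$L\|\mathbf z\|_1^2\le2D\kappa\,\mathrm{OPT}_s\le10D^3\,\mathrm{OPT}_s.$$

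With probability at least $1-2/p$,

$$f(\mathbf x_{\widehat S})-f(\mathbf z)\ge(1-\tanh^21)\,\mathrm{OPT}_s>0.4\,\mathrm{OPT}_s\ge\frac{L\|\mathbf z\|_1^2}{25D^3}>\frac{L\|\mathbf z\|_1^2}{k}.$$

A successful algorithm must therefore have $D\ge(k/25)^{1/3}$. □

## VI. Conclusion

Under coordinate smoothness and restricted convexity, the guarantees of $k$ greedy steps can be attained in $\tilde O(k^{1/3})$ rounds, and the exponent cannot be lowered with polynomially many queries. The upper bound rests on a distribution over features that stays useful as the selected set grows, and that can be learned from the greedy scores. The lower bound shows that correlated features can enforce a sequential order even when $\kappa$ is constant.

Two gaps remain. We have not determined whether the factor $\log^{2/3}p$ is necessary. The bounds in Corollary 3.4(b) also do not match when $\kappa\log^2(1/\varepsilon)$ is much larger than $s^2$.

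## Appendix

### A. Proof of Lemma 5.2

By (2.3), $0\le v_t(j)\le1$ and $\nu_t^2\ge b\sum_jw_t(j)u_t(j)^2$. Cauchy–Schwarz then gives $\sum_jw_t(j)v_t(j)\le1/\sqrt b$. Since $1\le b\le p$,

$$Z_t\le1+\frac{\eta}{\sqrt b}+\frac{\eta^2}{p}\le1+\frac{\eta(1+\eta)}{\sqrt b}\le3.$$

In particular, $e^{-\ell}\le w_t(j)\le1$ for all $t$ and $j$. Using $\ln(1+\eta v)\ge\eta v/(1+\eta)$ for $v\in[0,1]$, the update (2.4) yields

$$v_t(j)\le\frac{(1+\eta)^2}{\sqrt b}+\frac{1+\eta}{\eta}\ln\frac{w_{t+1}(j)}{w_t(j)}.\tag{A.1}$$

With $c_0=0$, summation by parts gives

$$\sum_{t=1}^\tau c_t\ln\frac{w_{t+1}(j)}{w_t(j)}=\sum_{t=1}^\tau(c_t-c_{t-1})\ln\frac{w_{\tau+1}(j)}{w_t(j)}\le c_\tau\ell.$$

Multiplying (A.1) by $c_t$ and summing proves (5.4). □

### B. Proof of Lemma 5.3

For $0\le\theta<1/b$,

$$\mathbb Ee^{\theta(N_t+1)}=\frac1{1-b(1-e^{-\theta})}\le\frac1{1-b\theta}.$$

Put $a=(1+\eta)^2$, so that $k=abT$, and choose $b\theta=1-1/a$. Markov's inequality gives

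$$\Pr\Big\{\sum_{t=1}^T(N_t+1)>k\Big\}\le e^{-T(a-1-\ln a)}\le e^{-\eta^2T}.$$

By (5.3), this is at most $e^{-\ell}=\eta^2/(3p^2)\le\eta/6$. □

### C. Proof of Lemma 5.5

Define $\omega>0$ by $2\sinh(\omega/2)=\sqrt\alpha$. Then $2\cosh\omega=2+\alpha$ and $\omega\le\sqrt\alpha$. At either minimizer, constrained or not, stationarity gives $Q=-\sigma_1$.

Introduce the auxiliary value $\sigma_0=\sigma_1+1$. The stationarity equations read

$$(2+\alpha)\sigma_i=\sigma_{i-1}+\sigma_{i+1}.$$

Without the constraint, they hold for $1\le i\le D$ with $\sigma_{D+1}=\sigma_D$. The solution is proportional to $\cosh((D+\frac12-i)\omega)$, and the condition $\sigma_0-\sigma_1=1$ gives

$$-\min Q=\frac{\cosh((D-\frac12)\omega)}{2\sinh(D\omega)\sinh(\omega/2)}.\tag{C.1}$$

With $\sigma_D=0$, the equations hold for $1\le i\le D-1$. The solution is proportional to $\sinh((D-i)\omega)$, and

$$-\min_{\sigma_D=0}Q=\frac{\sinh((D-1)\omega)}{2\cosh((D-\frac12)\omega)\sinh(\omega/2)}.\tag{C.2}$$

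The ratio of (C.2) to (C.1) is

$$\frac{\sinh((D-1)\omega)\sinh(D\omega)}{\cosh^2((D-\frac12)\omega)}=\frac{\sinh^2((D-\frac12)\omega)-\sinh^2(\omega/2)}{\cosh^2((D-\frac12)\omega)}\le\tanh^2(D\sqrt\alpha).\qquad\square$$
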